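\documentclass[12pt,reqno]{article}
\usepackage[margin=20mm]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Examples}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\E{\mathscr E}
\def\D{\mathscr D}
\def\Ex{\mathbb E}
\def\eps{\varepsilon}

\title{\bf Tensorization of the super-Poincar\'e inequality\\ with arbitrary rate functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite or countable products of conservative symmetric Dirichlet forms on standard probability spaces. We express the optimal super-Poincar\'e rate function of the product through those of the factors, up to a dilation of the variable by the factor $48$. No growth or regularity condition is imposed on the rate functions. This gives a necessary and sufficient condition for the super-Poincar\'e inequality on an infinite product. We also show that sets of the form $\{\sum_i h_i(x_i)>c\}$ solve the Faber--Krahn problem in every such product, up to a factor $1+\eps$ in the eigenvalue and a factor depending only on $\eps$ in the measure.
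\end{abstract}

\section{Introduction}

By a \emph{Dirichlet space} we mean a standard Borel probability space $(\Omega,\mu)$ with a symmetric Dirichlet form $(\E,\D(\E))$ on $L^2(\mu)$ such that $1\in\D(\E)$ and $\E(1,1)=0$. The form need not be local or irreducible. We write $\mu(f)=\int f\,d\mu$ and $\E(f)=\E(f,f)$, and we put $\E(f)=+\infty$ for $f\in L^2(\mu)\setminus\D(\E)$.

\begin{defn}
\begin{itemize}
\item[(1)] The \emph{optimal rate function} of a Dirichlet space assigns to $s>0$ the smallest $\beta(s)\in[1,+\infty]$ such that
\begin{equation}\label{spi}
\mu(f^2)\le s\E(f)+\beta(s)\mu(|f|)^2,\qquad f\in\D(\E).
\end{equation}
The \emph{super-Poincar\'e inequality} (SPI) holds if $\beta(s)<\infty$ for all $s>0$.

\item[(2)] The \emph{Dirichlet eigenvalue} of a measurable set $A$ is
\[
\lambda_0(A):=\inf\{\E(f);\ \mu(f^2)=1,\ f=0\ \text{a.e. outside }A\}.
\]
Here and below $\inf\emptyset=+\infty$.

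\item[(3)] Let $(\Omega_i,\mu_i,\E_i)_{i\in I}$ be Dirichlet spaces, where $I=\{1,\dots,n\}$ or $I=\mathbb N$. Their \emph{product} is $\Omega=\prod_i\Omega_i$ with $\mu=\bigotimes_i\mu_i$ and
\[
\E(f):=\sum_{i\in I}\int_\Omega \E_i\big(f(x_1,\dots,x_{i-1},\,\cdot\,,x_{i+1},\dots)\big)\,\mu(dx),
\]
on the domain where this is finite (see \cite[Chapter V]{BH}).

A \emph{product function} is a function $\prod_{i\in F}g_i(x_i)$, where $F\subset I$ is finite and the $g_i\in\D(\E_i)$ are non-negative and non-zero. The class of product functions is denoted by $\Pi$.

A \emph{half-space} is a set $\{x;\ \sum_{i\in F}h_i(x_i)>c\}$, where $F$ is finite, $c\in\R$, and the $h_i:\Omega_i\to[-\infty,\infty)$ are measurable.
\end{itemize}
\end{defn}

The SPI is due to Wang \cite{W}, who used it to study the essential spectrum; see also \cite{Wb}. Chen and Yang \cite{CY} recently gave explicit rules for passing between its rate function and those of the super log-Sobolev inequality (SLSI) of \cite{DS} and the weak log-Sobolev inequality of \cite{CGG}.

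These related inequalities behave differently under products. By the argument of Gross \cite{G}, the rate functions of the SLSI simply add. For the SPI the difficulty of tensorization is pointed out in the introduction of \cite{CGG}. Applying \eqref{spi} in one variable after the other gives only
\[
\beta\big(r_1+r_2\beta_1(r_1)\big)\le\beta_1(r_1)\beta_2(r_2)
\]
for two factors, and this has the wrong order already for polynomial rates.

The usual remedy is to pass through another inequality. One can use the SLSI and the rules of \cite{CY}, but the SLSI forces $\log\beta(s)=o(1/s)$ as $s\to0$. Barthe, Cattiaux and Roberto \cite[Section 3]{BCR} use Beckner-type inequalities, which tensorize by \cite{LO}. They obtain dimension-free SPIs for measures between exponential and Gaussian, under monotonicity conditions on the rate. For products of two non-compact manifolds, the closely related Faber--Krahn profile was studied by Coulhon, Grigor'yan and Levin \cite{CGL}.

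Thus the known tools split at the Gaussian rate, as do the two conversions in \cite{CY}. Both of those conversions, however, are governed by one transform of $\beta$, which is called $\xi_1$ there and makes sense for every rate. This suggests the following question, which we have not seen in the literature. \emph{Is the optimal rate function of a product determined by this transform of the factors, for arbitrary rates and with constants independent of the number of factors?}

The answer is yes. Let $\beta_i$ be the optimal rate function of the $i$-th factor and $\beta$ that of the product. The transform in question is
\begin{equation}\label{xi}
\xi_i(t):=\inf\Big\{\frac{r}{1-t\beta_i(r)};\ r>0,\ t\beta_i(r)<1\Big\}\in[0,+\infty],\qquad 0<t\le1.
\end{equation}
With $1/0=+\infty$ and $1/\infty=0$, define
\begin{equation}\label{B}
B(s):=\sup\left\{\frac{1-s\sum_{i\in F}1/\xi_i(t_i)}{\prod_{i\in F}t_i};\ F\subset I\text{ finite},\ t_i\in(0,1]\right\},\qquad s>0.
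\end{equation}

\begin{thm}\label{t1}
For every finite or countable product of Dirichlet spaces we have the following.
\begin{itemize}
\item[(1)] For all $s>0$,
\begin{equation}\label{main}
B(s)\le\beta(s)\le B(s/48)\le\prod_{i\in I}\beta_i(s/48).
\end{equation}
Moreover, $B(s)$ is the best constant in \eqref{spi} when $f$ is restricted to product functions.

\item[(2)] The product satisfies the SPI if and only if
\begin{equation}\label{crit}
\sup_{i\in I}\beta_i(s)<\infty\ \text{ for every }s>0,\qquad\text{and}\qquad
\prod_{i\in I}\beta_i(s_0)<\infty\ \text{ for some }s_0>0.
\end{equation}
\end{itemize}
\end{thm}

Some dilation is needed in the bound $\beta(s)\le B(s/48)$; see Examples \ref{ex}(2). The dilation can be brought arbitrarily close to $1$, at the cost of a constant prefactor, if product functions are replaced by their level sets.

\begin{thm}\label{t2}
Let $\eps\in(0,1)$ and $C_\eps:=(14/\eps)^{2+2(14/\eps)^{3/2}}$. For every finite or countable product of Dirichlet spaces we have the following.
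\begin{itemize}
\item[(1)] If $A$ is measurable and $\lambda_0(A)<\lambda<\infty$, then there are half-spaces $H$ and $H'$ with
\begin{align}
\lambda_0(H)&\le(1+\eps)\lambda,&\mu(H)&\le C_\eps\,\mu(A),\label{fk1}\\
\lambda_0(H')&\le2^{13}\eps^{-3}\lambda,&\mu(H')&\le(1+\eps)\mu(A).\label{fk2}
\end{align}

\item[(2)] Let $M(\lambda):=\sup\{1/\mu(H);\ H\text{ is a half-space},\ \lambda_0(H)\le\lambda\}$. Then
\[
\eps\, M\Big(\frac{1-\eps}{s}\Big)\le\beta(s)\le C_\eps\, M\Big(\frac{1+\eps}{s}\Big),\qquad s>0.
\]
\end{itemize}
\end{thm}

For the exponential rates used as examples in \cite{CY}, the method gives the exact leading constant for powers.

\begin{thm}\label{t3}
Let $\beta_{[n]}$, $1\le n\le\infty$, be the optimal rate function of the $n$-th power of a Dirichlet space. Assume that $\log\beta_{[1]}(s)\sim cs^{-\alpha}$ as $s\to0$, where $c,\alpha>0$.
\begin{itemize}
\item[(1)] If $\alpha>1$ and the space satisfies a Poincar\'e inequality, then $\log\beta_{[n]}(s)\sim cs^{-\alpha}$ as $s\to0$, uniformly in $1\le n\le\infty$.
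\item[(2)] If $\alpha\le1$, then $\log\beta_{[n]}(s)\sim c\,n^{1-\alpha}s^{-\alpha}$ as $ns\to0$, uniformly in $1\le n<\infty$.
\end{itemize}
\end{thm}

We add some comments on these results.
\begin{itemize}
\item[(i)] The function $B$ increases with each $\beta_i$. So the upper bounds in \eqref{main} may be used with any admissible rate functions. Suppose, for instance, that $1/\xi_i(e^{-h})\ge\varphi(h)$ for all $i$ and $h\ge0$, where $\varphi$ is subadditive. Then
\[
\beta(48s)\le\sup_{h\ge0}e^h(1-s\varphi(h)).
\]
This is the kind of dimension-free bound obtained in \cite{BCR}. Theorem \ref{t1} needs no common $\varphi$ and no subadditivity, and it is two-sided for every product.

\item[(ii)] In Gauss space, affine half-spaces solve the Faber--Krahn problem exactly \cite{E}. On the discrete cube, Hamming balls solve it asymptotically; see \cite{FT,S,PS}. These results give more precise information in their particular spaces. The point of Theorem \ref{t2} is that the factors are arbitrary and the measure is preserved up to a constant factor. Tensorization of entropy, used in \cite{S,PS} and for edge-isoperimetry in \cite{DiS}, sees the profile of a factor only through a convex minorant in the variable $\log(1/\mu(A))$. When $\log\beta(s)\sim cs^{-\alpha}$ with $\alpha>1$, the Faber--Krahn profile grows sublinearly in this variable and its convex minorant is zero.

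\item[(iii)] The proof uses two known ideas. One is successive conditioning, as in the tensorization of the log-Sobolev inequality. The other is slicing a function along its levels \cite{BCLS,W,CY}, which we do with a continuous partition of unity in the manner of IMS localization \cite{CFKS}. Slicing alone may lose volume in every coordinate, and these losses would multiply. We therefore also raise the function to a power greater than one inside each slice. The volume estimate then holds with constant exactly $1$; see \eqref{one2}. The remaining loss is in the energy, which is additive over the coordinates, so that loss is paid only once.

\item[(iv)] We do not know the best constant in place of $48$, and we do not claim that the dependence on $\eps$ in Theorem \ref{t2} is optimal.
\end{itemize}

\begin{example}\label{ex}
\begin{itemize}
\item[(1)] Let $I=\mathbb N$, $\Omega_i=\{0,1\}$, $\mu_i(\{1\})=q_i\in(0,1/2]$ and $\E_i=a_i\mathrm{Var}_{\mu_i}$ with $a_i>0$. Then
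\begin{equation}\label{knap}
B(s)=\sup_{F\text{ finite}}\Big(1-s\sum_{i\in F}a_i(1-q_i)\Big)\prod_{i\in F}q_i^{-1}.
\end{equation}
The product satisfies the SPI if and only if $\inf_ia_i>0$ and $\inf\{q_i;\ a_i\le L\}>0$ for every $L<\infty$.

\item[(2)] If $q_i=1/2$ and $a_i=1$ for all $i$, then $B(s)\le4^{1/s}$, while $\liminf_{s\to0}s\log\beta(s)\ge2$. Hence the inequality $\beta(s)\le B(s/K)$ fails for small $s$ whenever $K<1/\log2$.

\item[(3)] Let $\kappa>1$, let $\mu(dx)=Z^{-1}e^{-|x|^\kappa}dx$ be a probability measure on $\R$, and let $\E$ be the closure of $\mu(f'^2)$ on $C_c^1(\R)$. Put $\alpha=\kappa/(2\kappa-2)$. If $1<\kappa<2$, then
\[
\log\beta_{[n]}(s)\sim\Big(\frac4{\kappa^2s}\Big)^{\alpha}\quad\text{as }s\to0,\ \text{uniformly in }1\le n\le\infty.
\]
If $\kappa\ge2$, then $\log\beta_{[n]}(s)\sim n^{1-\alpha}\big(4/(\kappa^2s)\big)^{\alpha}$ as $ns\to0$.
\end{itemize}
\end{example}

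\section{Proof of Main Theorems}

For $\theta\in(0,1]$ we set
\[
p:=\frac2{1+\theta},\qquad\gamma:=\frac{\theta}{1+2\theta},\qquad K_\theta:=(1+\theta^{2/3})^4.
\]
For a non-zero $f\in L^2(\mu)$ on any Dirichlet space, let
\[
R(f):=\frac{\E(f)}{\mu(f^2)},\qquad V_\theta(f):=\Big(\frac{\|f\|_p}{\|f\|_2}\Big)^{2/\theta}\in(0,1].
\]
The quantity $V_\theta$ plays the role of a volume, since $V_\theta(1_A)=\mu(A)$. By the Cauchy--Schwarz inequality and the definition of $\beta$,
\begin{equation}\label{basic}
V_1(f)=\frac{\mu(|f|)^2}{\mu(f^2)}\le\mu(f\ne0),\qquad
\beta(s)=\sup_{0\ne f\in\D(\E)}\frac{1-sR(f)}{V_1(f)}.
\end{equation}
Since $\E(|f|)\le\E(f)$, the supremum may be restricted to $f\ge0$. For $g=\prod_{i\in F}g_i\in\Pi$ we have
\begin{equation}\label{add}
R(g)=\sum_{i\in F}R(g_i),\qquad V_\theta(g)=\prod_{i\in F}V_\theta(g_i).
\end{equation}

The Markov property enters only through the following standard fact.

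\begin{lemma}\label{l1}
On a Dirichlet space, let $(u_a)$ and $(w_b)$ be jointly measurable families of functions in $L^2(\mu)$, indexed by $\sigma$-finite measure spaces with measures $m$ and $m'$. If
\[
\int|u_a(x)-u_a(y)|^2\,m(da)\le\int|w_b(x)-w_b(y)|^2\,m'(db),\qquad x,y\in\Omega,
\]
then $\int\E(u_a)\,m(da)\le\int\E(w_b)\,m'(db)$.
\end{lemma}

\begin{proof}
The associated semigroup satisfies $P_t1=1$, and it has a kernel because $\Omega$ is standard Borel. For every $u\in L^2(\mu)$,
\[
\frac1{2t}\iint(u(x)-u(y))^2P_t(x,dy)\mu(dx)=\frac1t\mu\big(u(u-P_tu)\big)\ \uparrow\ \E(u)\qquad\text{as }t\downarrow0;
\]
see \cite[Lemma 1.3.4]{FOT}. In particular $a\mapsto\E(u_a)$ is measurable. The claim follows from Tonelli's theorem and monotone convergence.
\end{proof}

The next lemma is the one-coordinate step. Fix $\theta\in(0,1]$, put $a=\theta^{1/3}$, and define
\[
\chi(r):=2(a+\theta)^{3/2}\,r_+\,e^{-(a+\theta)r},\qquad\eta(r):=e^{\theta r}\chi(r),\qquad r\in\R,
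\]
with $\chi(-\infty)=\eta(-\infty)=0$. Then $0\le\chi\le\eta$, the function $\eta$ is bounded, and $\int\chi^2dr=1$. Since $\int\eta\eta'\,dr=0$,
\begin{equation}\label{K}
\int(\eta+\eta')^2dr=4(a+\theta)^3\Big(\frac1{4a^3}+\frac1{4a}\Big)=\Big(1+\frac\theta a\Big)^3(1+a^2)=K_\theta.
\end{equation}

\begin{lemma}\label{l2}
On a Dirichlet space, let $u\ge0$ with $\mu(u^2)=1$. For $t\in\R$ put
\[
u^{[t]}:=u\,\eta(\log u-t),\qquad Q_u(dx,dt):=u(x)^2\chi(\log u(x)-t)^2\,\mu(dx)\,dt.
\]
Then $Q_u$ is a probability measure with first marginal $u^2\mu$, the function $u^{[t]}$ is a non-zero element of $L^2(\mu)$ for $Q_u$-a.e.\ $(x,t)$, and
\begin{align}
\int R(u^{[t]})\,Q_u(dx,dt)&\le K_\theta\,\E(u),\label{one1}\\
\int\big(u(x)^2V_\theta(u^{[t]})\big)^\theta\,Q_u(dx,dt)&\le1.\label{one2}
\end{align}
\end{lemma}

\begin{proof}
Write $\chi_t=\chi(\log u-t)$. The first marginal of $Q_u$ is $u^2\mu$ because $\int\chi^2dr=1$. The second marginal has density $w(t):=\mu(u^2\chi_t^2)$. Since $\eta\ge\chi$, we have $\|u^{[t]}\|_2^2\ge w(t)$. So $u^{[t]}\ne0$ whenever $w(t)>0$, and
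\[
\int_{\{w>0\}}R(u^{[t]})\,w(t)\,dt\le\int_\R\E(u^{[t]})\,dt.
\]
The function $\Phi_t(y):=y\,\eta(\log y-t)$ is Lipschitz on $[0,\infty)$, with derivative $(\eta+\eta')(\log y-t)$. By Minkowski's integral inequality and \eqref{K},
\[
\int_\R|\Phi_t(y)-\Phi_t(y')|^2dt\le K_\theta|y-y'|^2,\qquad y,y'\ge0.
\]
Lemma \ref{l1} now gives $\int\E(u^{[t]})\,dt\le K_\theta\E(u)$, which proves \eqref{one1}.

Next, $u^{[t]}=e^{-\theta t}u^{1+\theta}\chi_t$, so
\[
V_\theta(u^{[t]})^\theta=\frac{\|u^{1+\theta}\chi_t\|_p^2}{\mu(u^{2+2\theta}\chi_t^2)}\qquad\text{if }w(t)>0.
\]
The integration over $x$ in \eqref{one2} cancels this denominator. As $(1+\theta)p=2$, the left side of \eqref{one2} equals
\[
\int_\R\|u^{1+\theta}\chi_t\|_p^2\,dt=\int_\R\mu(u^2\chi_t^p)^{2/p}\,dt\le\int_\R\mu(u^2\chi_t^2)\,dt=1.
\]
The inequality is Jensen's inequality for the probability measure $u^2\mu$.
\end{proof}

\begin{lemma}\label{l3}
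On a finite or countable product, let $0\ne f\in\D(\E)$, $\theta\in(0,1]$ and $b_1,b_2\ge0$. Then
\begin{equation}\label{key}
\inf_{g\in\Pi}\big\{b_1R(g)+b_2V_\theta(g)^\gamma\big\}\le b_1K_\theta R(f)+b_2V_1(f)^\gamma.
\end{equation}
\end{lemma}

\begin{proof}
{\bf Step 1.} Let $f_k$ be the integral of $|f|\wedge k$ over the coordinates with index greater than $k$. Lemma \ref{l1}, applied in each coordinate, gives $\E(f_k)\le\E(f)$. Also $f_k\to|f|$ in $L^2(\mu)$ by martingale convergence. Hence $\limsup_kR(f_k)\le R(f)$ and $V_1(f_k)\to V_1(f)$. We may therefore assume that $f$ is a bounded non-negative function of $x_1,\dots,x_n$ with $\mu(f^2)=1$.

It is enough to construct a random $G\in\Pi$ such that
\begin{equation}\label{random}
\Ex R(G)\le K_\theta\E(f),\qquad\Ex\big[V_\theta(G)^\gamma\big]\le\mu(f)^{2\gamma}.
\end{equation}

{\bf Step 2.} For $0\le i\le n$ let
\[
F_i(x_1,\dots,x_i):=\Big(\int f^2\,d\mu_{i+1}\cdots d\mu_n\Big)^{1/2},
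\]
so that $F_0=1$ and $F_n=f$. For $z=(x_1,\dots,x_{i-1})$, set $u_{i,z}:=F_i(z,\cdot)/F_{i-1}(z)$ if $F_{i-1}(z)>0$, and $u_{i,z}:=1$ otherwise. Then $\mu_i(u_{i,z}^2)=1$, and
\begin{equation}\label{chain}
f(x)=\prod_{i=1}^nu_{i,(x_1,\dots,x_{i-1})}(x_i)\qquad\text{for $\mu$-a.e. }x.
\end{equation}
Indeed, the product telescopes where all the $F_i$ are positive, and both sides vanish a.e.\ elsewhere.

We choose pairs $(X_i,T_i)\in\Omega_i\times\R$ one after another. Given the first $i-1$ pairs, put $U_i:=u_{i,(X_1,\dots,X_{i-1})}$, and let $(X_i,T_i)$ have the law $Q_{U_i}$ of Lemma \ref{l2} on the $i$-th factor. Define
\[
G_i:=U_i^{[T_i]},\qquad G(x):=\prod_{i=1}^nG_i(x_i).
\]
For each outcome, $G_i$ is a function of the single variable $x_i$. All these objects are jointly measurable. By \eqref{chain}, $X=(X_1,\dots,X_n)$ has density $f^2$, and $(X_1,\dots,X_{i-1})$ has density $F_{i-1}^2$.

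{\bf Step 3.} Write $\mu_{<i}=\mu_1\otimes\dots\otimes\mu_{i-1}$ and $\mu_{>i}=\mu_{i+1}\otimes\dots\otimes\mu_n$. The triangle inequality in $L^2(\mu_{>i})$ gives
\[
|F_i(z,x_i)-F_i(z,x_i')|^2\le\int|f(z,x_i,y)-f(z,x_i',y)|^2\,\mu_{>i}(dy).
\]
So by Lemma \ref{l1},
\[
\Ex\,\E_i(U_i)=\int\E_i(F_i(z,\cdot))\,\mu_{<i}(dz)\le\iint\E_i(f(z,\cdot,y))\,\mu_{>i}(dy)\,\mu_{<i}(dz).
\]
By \eqref{one1}, $\Ex R(G_i)\le K_\theta\,\Ex\,\E_i(U_i)$. In particular $G\in\Pi$ almost surely. Summing over $i$ and using \eqref{add}, we get the first inequality in \eqref{random}.

{\bf Step 4.} Let $W_i:=\big(U_i(X_i)^2V_\theta(G_i)\big)^\theta$. It is a function of the first $i$ pairs. By \eqref{one2}, its conditional expectation given the first $i-1$ pairs is at most $1$. With \eqref{add} and \eqref{chain}, this gives
\[
\Ex\big[\big(f(X)^2V_\theta(G)\big)^\theta\big]=\Ex\prod_{i=1}^nW_i\le1.
\]
We also have $f(X)>0$ almost surely and $\Ex[1/f(X)]=\mu(f)$. Write
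\[
V_\theta(G)^\gamma=\big(f(X)^2V_\theta(G)\big)^\gamma f(X)^{-2\gamma}.
\]
Since $\gamma/\theta+2\gamma=1$, H\"older's inequality yields
\[
\Ex\big[V_\theta(G)^\gamma\big]\le\Big(\Ex\big[\big(f(X)^2V_\theta(G)\big)^\theta\big]\Big)^{\gamma/\theta}\big(\Ex[1/f(X)]\big)^{2\gamma}\le\mu(f)^{2\gamma}.
\]
This is the second inequality in \eqref{random}.
\end{proof}

\begin{lemma}\label{l4}
For every $s>0$,
\[
B(s)=\sup_{g\in\Pi}\frac{1-sR(g)}{V_1(g)}.
\]
\end{lemma}

\begin{proof}
Call the right side $B'$. For $0\ne g_i\in\D(\E_i)$ and $r>0$ we have
\begin{equation}\label{factor}
1-rR(g_i)\le\beta_i(r)V_1(g_i).
\end{equation}
Hence $R(g_i)\ge1/\xi_i(V_1(g_i))$, and \eqref{add} gives $B'\le B(s)$.

For the converse, assume $B'<\infty$. Let $S_i\subset[0,\infty)^2$ be the closed convex hull of
\[
\{(V_1(g_i),R(g_i));\ 0\le g_i\in\D(\E_i),\ g_i\ne0\}+[0,\infty)^2.
\]
Fix a finite $F\subset I$. The inequality
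\begin{equation}\label{multi}
B'\prod_{i\in F}t_i+s\sum_{i\in F}\lambda_i\ge1
\end{equation}
holds when each pair $(t_i,\lambda_i)$ has the form $(V_1(g_i),R(g_i))$. Its left side is continuous and non-decreasing, and it is affine in each pair separately. Extending one pair at a time, we see that \eqref{multi} holds whenever $(t_i,\lambda_i)\in S_i$ for all $i\in F$.

It remains to show that $(t,1/\xi_i(t))\in S_i$ if $0<t\le1$ and $\xi_i(t)>0$. Suppose not. By separation there are $b,r\ge0$ and $d\in\R$ such that
\[
bt+r/\xi_i(t)<d\le bV_1(g_i)+rR(g_i)\qquad\text{for all non-zero }0\le g_i\in\D(\E_i).
\]
Then $d>0$, so we may take $d=1$. After increasing $r$ slightly we may also take $r>0$. The right inequality says that $\beta_i(r)\le b$. The left one then gives $r/\xi_i(t)<1-t\beta_i(r)$, which contradicts \eqref{xi}. Thus $B(s)\le B'$.
\end{proof}

\begin{lemma}\label{l5}
Let $g\in\D(\E)$ be non-negative and non-zero, and let $\theta\in(0,1]$, $\delta\in(0,1)$. There is $\tau>0$ such that $(g-\tau)_+\ne0$ and
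\[
R\big((g-\tau)_+\big)\le(1-\delta)^{-2}R(g),\qquad\mu(g>\tau)\le\delta^{-1/\theta}V_\theta(g).
\]
\end{lemma}

\begin{proof}
Assume $\mu(g^2)=1$ and write $V=V_\theta(g)$. Then $\mu(g^p)=V^{1-p/2}$, where $1-p/2=\theta/(1+\theta)$. Define $\tau$ by $\tau^2V=\delta^{1+1/\theta}$, so that $\tau^{2-p}\mu(g^p)=\delta$. Since $g\wedge\tau\le g^{p-1}\tau^{2-p}$ on $\{g>0\}$,
\[
\|(g-\tau)_+\|_2\ge\mu\big(g(g-\tau)_+\big)=1-\mu\big(g(g\wedge\tau)\big)\ge1-\delta.
\]
Together with $\E((g-\tau)_+)\le\E(g)$, this proves the first bound. By Markov's inequality,
\[
\mu(g>\tau)\le\tau^{-p}\mu(g^p)=\delta\tau^{-2}=\delta^{-1/\theta}V.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
(1) Lemma \ref{l4} identifies $B(s)$ as the best constant on product functions, so $B(s)\le\beta(s)$.

Suppose that $b:=B(s/48)$ is finite. For $g\in\Pi$ we have $1\le\frac s{48}R(g)+bV_1(g)$. Considering separately the cases $bV_1(g)\le1$ and $bV_1(g)>1$, we get
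\[
1\le\frac s{48}R(g)+\big(bV_1(g)\big)^{1/3},\qquad g\in\Pi.
\]
Apply Lemma \ref{l3} with $\theta=1$, so that $K_\theta=16$ and $\gamma=1/3$. For every non-zero $f\in\D(\E)$,
\[
1\le\frac s3R(f)+\big(bV_1(f)\big)^{1/3}\le\frac s3R(f)+\frac23+\frac13\,bV_1(f).
\]
Thus $1\le sR(f)+bV_1(f)$, which means $\beta(s)\le b$.

Finally, let $g=\prod_{i\in F}g_i\in\Pi$ with $sR(g)<1$. By \eqref{factor},
\[
1-sR(g)\le\prod_{i\in F}\big(1-sR(g_i)\big)\le V_1(g)\prod_{i\in F}\beta_i(s).
\]
As $\beta_i\ge1$, we obtain $B(s)\le\prod_{i\in I}\beta_i(s)$ for every $s>0$.

\medskip
(2) Assume \eqref{crit}, and let $g=\prod_{i\in F}g_i\in\Pi$ with $R(g)<1/s$. If $R(g_i)\le1/(2s_0)$, then \eqref{factor} with $r=s_0$ gives
\[
1/V_1(g_i)\le\beta_i(s_0)e^{2s_0R(g_i)}.
\]
There are at most $2s_0/s$ other indices. For these, \eqref{factor} with $r=s/2$ gives $1/V_1(g_i)\le2\beta_i(s/2)$. Therefore
\[
B(s)\le\Big(2e\sup_{i}\beta_i(s/2)\Big)^{2s_0/s}\prod_{i\in I}\beta_i(s_0)<\infty,\qquad s>0,
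\]
and the SPI follows from (1).

Conversely, assume that the product satisfies the SPI. The first condition in \eqref{crit} holds because $\beta_i\le\beta$. Fix $r>1+\log(2\beta(1/2))$, and suppose that $\prod_i\beta_i(r)=\infty$. Choose non-zero $g_i\ge0$ with
\[
\frac{1-rR(g_i)}{V_1(g_i)}\ge\beta_i(r)^{1/2},
\]
taking $g_i=1$ when $\beta_i(r)=1$. The numbers $\ell_i:=-\log V_1(g_i)$ satisfy
\[
\sum_i\ell_i=\infty,\qquad rR(g_i)\le1-V_1(g_i)\le\min\{1,\ell_i\}.
\]
Let $n$ be the first index with $\ell_1+\dots+\ell_n\ge r-1$, and let $g=\prod_{i\le n}g_i$. Then $rR(g)\le(r-1)+1$, so $R(g)\le1$. Now \eqref{basic} gives $\beta(1/2)\ge e^{r-1}/2$, contrary to the choice of $r$. Hence the second condition holds with $s_0=r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Let $\theta\in(0,1]$, $\delta\in(0,1)$, and let $f\ne0$ satisfy $R(f)<\lambda$. In Lemma \ref{l3} take
\[
b_1=\frac{1-\delta}{K_\theta\lambda},\qquad b_2=\delta V_1(f)^{-\gamma}.
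\]
The right side of \eqref{key} is then less than $1$. Since $1/\gamma=2+1/\theta$, there is $g=\prod_{i\in F}g_i\in\Pi$ with
\begin{equation}\label{select}
R(g)\le\frac{K_\theta\lambda}{1-\delta},\qquad V_\theta(g)\le\delta^{-2-1/\theta}V_1(f).
\end{equation}
Take $\tau$ from Lemma \ref{l5}. The set $H:=\{g>\tau\}=\{\sum_{i\in F}\log g_i(x_i)>\log\tau\}$ is a half-space, and
\begin{equation}\label{half}
\lambda_0(H)\le\frac{K_\theta\lambda}{(1-\delta)^3},\qquad\mu(H)\le\delta^{-2-2/\theta}V_1(f).
\end{equation}

We use two choices of parameters. For
\begin{equation}\label{param}
\delta=\eps/14,\qquad\theta=\delta^{3/2},
\end{equation}
we have $\delta^{-2-2/\theta}=C_\eps$ and
\[
K_\theta(1-\delta)^{-3}\le(1-\delta)^{-7}\le(1-\eps/2)^{-1}\le1+\eps.
\]
For $\theta=1$ and $\delta=1-\eps/8$, we have $K_\theta(1-\delta)^{-3}=2^{13}\eps^{-3}$ and $\delta^{-4}\le(1-\eps/2)^{-1}\le1+\eps$.

(1) Choose $f$ vanishing outside $A$ with $R(f)<\lambda$. Then $V_1(f)\le\mu(A)$, and the two choices in \eqref{half} give \eqref{fk1} and \eqref{fk2}.

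(2) By \eqref{basic}, every set $H$ with $\lambda_0(H)\le(1-\eps)/s$ satisfies $\beta(s)\ge\eps/\mu(H)$. This is the lower bound. For the upper bound, only functions with $R(f)<1/s$ matter in \eqref{basic}. For these, \eqref{half} with $\lambda=1/s$ and the parameters \eqref{param} gives $1/V_1(f)\le C_\eps M((1+\eps)/s)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Fix $\eps\in(0,1/2)$ and take $\delta,\theta$ as in \eqref{param}. On the $n$-th power, $1\le n\le\infty$, put
\[
N_n(\lambda):=\sup\{-\log V_\theta(g);\ g\in\Pi,\ R(g)\le\lambda\},\qquad\lambda\ge0.
\]
These functions are non-decreasing. By \eqref{add},
\begin{equation}\label{conv}
N_n(\lambda)=\sup\Big\{\sum_{i\in F}N_1(\lambda_i);\ F\subset I\text{ finite},\ \lambda_i\ge0,\ \sum_{i\in F}\lambda_i\le\lambda\Big\}.
\end{equation}
We claim that, for any Dirichlet space and with $c_\eps$ depending only on $\eps$,
\begin{equation}\label{sand}
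N_n\Big(\frac{1-\eps}s\Big)-c_\eps\le\log\beta_{[n]}(s)\le N_n\Big(\frac{1+\eps}s\Big)+c_\eps.
\end{equation}
The upper bound follows from \eqref{select} with $\lambda=1/s$. For the lower bound, let $g\in\Pi$ with $R(g)\le(1-\eps)/s$. The function $f=(g-\tau)_+$ of Lemma \ref{l5} satisfies
\[
sR(f)\le(1-\eps)(1-\delta)^{-2}\le1-\eps/2,\qquad V_1(f)\le\delta^{-1/\theta}V_\theta(g).
\]
So $\beta_{[n]}(s)\ge\frac\eps2\,\delta^{1/\theta}/V_\theta(g)$, and \eqref{sand} is proved.

Put $c_\pm:=c(1\mp2\eps)^{-\alpha}$. By the hypothesis and \eqref{sand} with $n=1$, there is $\lambda_*>0$ such that
\[
c_-\lambda^\alpha\le N_1(\lambda)\le c_+\lambda^\alpha,\qquad\lambda\ge\lambda_*.
\]

(1) Let $C_P$ be the Poincar\'e constant. For $g\ge0$ on one factor, $\|g\|_p\ge\|g\|_1$ gives
\[
V_\theta(g)^\theta\ge V_1(g)\ge1-C_PR(g).
\]
Hence $N_1(\lambda)\le2C_P\lambda/\theta$ for $\lambda\le1/(2C_P)$. By monotonicity there is then a constant $C$ with $N_1(\lambda)\le C\lambda+c_+\lambda^\alpha$ for all $\lambda\ge0$. The right side is superadditive, so by \eqref{conv} it also bounds $N_\infty(\lambda)$. Since $\alpha>1$, \eqref{sand} yields
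\[
\limsup_{s\to0}s^\alpha\log\beta_{[\infty]}(s)\le c_+(1+\eps)^\alpha.
\]
Let $\eps\to0$ and use $\beta_{[1]}\le\beta_{[n]}\le\beta_{[\infty]}$.

(2) For all $\lambda\ge0$ we have $N_1(\lambda)\le N_1(\lambda_*)+c_+\lambda^\alpha$. By \eqref{conv} and the concavity of $\lambda^\alpha$, for $\lambda\ge n\lambda_*$,
\[
c_-n^{1-\alpha}\lambda^\alpha\le nN_1(\lambda/n)\le N_n(\lambda)\le nN_1(\lambda_*)+c_+n^{1-\alpha}\lambda^\alpha.
\]
Insert this in \eqref{sand} and divide by $n^{1-\alpha}s^{-\alpha}=n(ns)^{-\alpha}$. The claim follows on letting first $ns\to0$ and then $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Examples \ref{ex}]
(1) For $g_i\ge0$ we have $R(g_i)=a_i(1-V_1(g_i))$, and $V_1(g_i)$ ranges over $[q_i,1]$. By Lemma \ref{l4}, $B(s)$ is the least $b$ such that
\[
b\prod_{i\in F}t_i+s\sum_{i\in F}a_i(1-t_i)\ge1\qquad\text{for all finite $F$ and all }t_i\in[q_i,1].
\]
The left side is affine in each $t_i$, so it suffices to take $t_i\in\{q_i,1\}$. This proves \eqref{knap}. For a single factor we get
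\[
\beta_i(s)=1+(1-sa_i)_+(q_i^{-1}-1).
\]
So the first condition in \eqref{crit} says that $\inf\{q_i;\ a_i\le L\}>0$ for all $L$. Also $\beta_i(s_0)=1$ if $s_0a_i\ge1$, and $\beta_i(s_0)\ge3/2$ if $s_0a_i\le1/2$. So the second condition says that $\inf_ia_i>0$.

\medskip
(2) By \eqref{knap}, $B(s)=\sup_{k\ge0}(1-sk/2)2^k\le4^{1/s}$, where $k$ runs over the integers. Take $\eps,\theta$ as in \eqref{param}. For the function $g$ with values $1\pm\sigma$ on one factor we have, as $\sigma\to0$,
\[
R(g)\sim\sigma^2,\qquad-\log V_\theta(g)\sim\frac{2-p}\theta\,\sigma^2=\frac{2\sigma^2}{1+\theta}.
\]
Hence $N_\infty(\lambda)\ge\sup_kkN_1(\lambda/k)\ge2\lambda/(1+\theta)$. By \eqref{sand},
\[
\liminf_{s\to0}s\log\beta(s)\ge\frac{2(1-\eps)}{1+\theta}.
\]
Now let $\eps\to0$.

\medskip
(3) The measure $\mu$ is log-concave, so it satisfies a Poincar\'e inequality \cite{Bo}. Moreover $\alpha>1$ exactly when $\kappa<2$. By Theorem \ref{t3} it suffices to show that $\log\beta_{[1]}(s)\sim(4/(\kappa^2s))^\alpha$. The order $s^{-\alpha}$ goes back to \cite[Corollary 2.5]{W}. We compute the constant by the usual ground state substitution.

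Let $U(x)=|x|^\kappa$, and choose $w\in C^1(\R)$ with $w=U'/2$ for $|x|\ge1$. The function $W:=wU'-w'-w^2$ is bounded below, and $W(x)\sim\kappa^2|x|^{2\kappa-2}/4$ as $|x|\to\infty$. Integration by parts gives
\begin{equation}\label{gs}
\E(f)=\mu\big((f'-wf)^2\big)+\mu(Wf^2),\qquad f\in C_c^1(\R).
\end{equation}
Fix $\eps\in(0,1/2)$, and define $\rho_\pm>0$ by $\kappa^2\rho_\pm^{2\kappa-2}/4=(1\pm2\eps)/s$.

For the lower bound take
\[
f(x)=e^{U(x)/2}\sin^2\big(\pi(x-\rho_-)\big)\,1_{[\rho_-,\rho_-+1]}(x).
\]
By \eqref{gs}, $sR(f)\to1-2\eps$ as $s\to0$. Also $V_1(f)\le\mu(f\ne0)\le Z^{-1}e^{-\rho_-^\kappa}$. Hence $\beta_{[1]}(s)\ge\eps Ze^{\rho_-^\kappa}$ for small $s$.

For the upper bound let $f\in C_c^1(\R)$ with $\mu(f^2)=1$ and $\E(f)<1/s$. By \eqref{gs}, $\mu(f^21_{\{|x|>\rho_+\}})\le1-\eps$ for small $s$, uniformly in $f$. Therefore
\[
\eps^2\le\mu(|f|)^2\sup_{|x|\le\rho_+}f(x)^2\le2V_1(f)\int_{-\rho_+}^{\rho_+}(f^2+f'^2)\,dx\le2Z(1+s^{-1})e^{\rho_+^\kappa}V_1(f).
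\]
By density, $\beta_{[1]}(s)\le2Z\eps^{-2}(1+s^{-1})e^{\rho_+^\kappa}$. Since $\rho_\pm^\kappa=\big(4(1\pm2\eps)/(\kappa^2s)\big)^\alpha$ and $\eps$ is arbitrary, the asymptotic formula follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCLS}
D.~Bakry, T.~Coulhon, M.~Ledoux and L.~Saloff-Coste.
\newblock Sobolev inequalities in disguise.
\newblock {\em Indiana Univ. Math. J.}, 44: 1033--1074, 1995.

\bibitem{BCR}
F.~Barthe, P.~Cattiaux and C.~Roberto.
\newblock Isoperimetry between exponential and Gaussian.
\newblock {\em Electron. J. Probab.}, 12: 1212--1237, 2007.

\bibitem{Bo}
S.~G.~Bobkov.
\newblock Isoperimetric and analytic inequalities for log-concave probability measures.
\newblock {\em Ann. Probab.}, 27: 1903--1921, 1999.

\bibitem{BH}
N.~Bouleau and F.~Hirsch.
\newblock {\em Dirichlet Forms and Analysis on Wiener Space}.
\newblock de Gruyter, Berlin, 1991.

\bibitem{CGG}
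P.~Cattiaux, I.~Gentil and A.~Guillin.
\newblock Weak logarithmic Sobolev inequalities and entropic convergence.
\newblock {\em Probab. Theory Relat. Fields}, 139: 563--603, 2007.

\bibitem{CY}
X.~Chen and Q.~Yang.
\newblock A note on the equivalence of super-Poincar\'e inequality.
\newblock arXiv:2605.07411, 2026.

\bibitem{CGL}
T.~Coulhon, A.~Grigor'yan and D.~Levin.
\newblock On isoperimetric profiles of product spaces.
\newblock {\em Comm. Anal. Geom.}, 11: 85--120, 2003.

\bibitem{CFKS}
H.~L.~Cycon, R.~G.~Froese, W.~Kirsch and B.~Simon.
\newblock {\em Schr\"odinger Operators}.
\newblock Springer, Berlin, 1987.

\bibitem{DS}
E.~B.~Davies and B.~Simon.
\newblock Ultracontractivity and the heat kernel for Schr\"odinger operators and Dirichlet Laplacians.
\newblock {\em J. Funct. Anal.}, 59: 335--395, 1984.

\bibitem{DiS}
S.~Diskin and W.~Samotij.
\newblock Isoperimetry in product graphs.
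\newblock arXiv:2407.02058, 2024.

\bibitem{E}
A.~Ehrhard.
\newblock In\'egalit\'es isop\'erim\'etriques et int\'egrales de Dirichlet gaussiennes.
\newblock {\em Ann. Sci. \'Ecole Norm. Sup.}, 17: 317--332, 1984.

\bibitem{FT}
J.~Friedman and J.-P.~Tillich.
\newblock Generalized Alon--Boppana theorems and error-correcting codes.
\newblock {\em SIAM J. Discrete Math.}, 19: 700--718, 2005.

\bibitem{FOT}
M.~Fukushima, Y.~Oshima and M.~Takeda.
\newblock {\em Dirichlet Forms and Symmetric Markov Processes}.
\newblock de Gruyter, Berlin, 1994.

\bibitem{G}
L.~Gross.
\newblock Logarithmic Sobolev inequalities.
\newblock {\em Amer. J. Math.}, 97: 1061--1083, 1975.

\bibitem{LO}
R.~Lata{\l}a and K.~Oleszkiewicz.
\newblock Between Sobolev and Poincar\'e.
\newblock In {\em Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1745, 147--168. Springer, Berlin, 2000.

\bibitem{PS}
Y.~Polyanskiy and A.~Samorodnitsky.
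\newblock Improved log-Sobolev inequalities, hypercontractivity and uncertainty principle on the hypercube.
\newblock {\em J. Funct. Anal.}, 277: 108280, 2019.

\bibitem{S}
A.~Samorodnitsky.
\newblock A modified logarithmic Sobolev inequality for the Hamming cube and some applications.
\newblock arXiv:0807.1679, 2008.

\bibitem{W}
F.-Y.~Wang.
\newblock Functional inequalities for empty essential spectrum.
\newblock {\em J. Funct. Anal.}, 170: 219--245, 2000.

\bibitem{Wb}
F.-Y.~Wang.
\newblock {\em Functional Inequalities, Markov Semigroups and Spectral Theory}.
\newblock Science Press, Beijing/New York, 2005.

\end{thebibliography}

\end{document}
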